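# When One Label per Pair Reveals the Tie Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Breaking Davidson ties with a fair coin usually destroys Bradley–Terry (BT) structure. Existing methods detect this, and recover the tie strength, by judging the same pairs many times. Preference datasets instead contain many prompts, each with its own unknown rewards and almost no repeated judgments. This paper determines what one binary label per pair reveals when the reward distribution is unrestricted. The boundary is five responses per prompt. With four randomly numbered responses, the data are always exactly a mixture of BT models. With five, one bounded statistic detects every incompatible population. With four responses, the tie strength is unidentified for every reward distribution that has a density. With five, it is identified for an open dense set of distributions. Nine responses give a closed form, and a root-$N$ estimator, for every population with distinct rewards. If replication is used instead, a comparison cycle of length $k$ needs exactly $2^{k-1}$ labels on every edge to eliminate the rewards.

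## 1 Introduction

Binary preference objectives such as DPO fit a BT model (Bradley & Terry, 1952; Rafailov et al., 2023), and a simple way to give them tied judgments is to flip a coin. Anonymous (2027) analyzes this step for the tie model of Davidson (1970). That paper shows that the processed probabilities admit global scores for all rewards only at tie strengths $\nu=0,1$. It also recovers the feasible values of $\nu$ by inverting the link around comparison cycles.

Both its test and its estimator need accurate probabilities for fixed response pairs, yet its Table 5 finds at most three records for any pair in the datasets examined. Prompts are plentiful, but each brings new unknown rewards. Averaging over them destroys the nonlinear cycle equations.

The question here is whether **many prompts can replace repeated judgments, and how many responses each prompt then needs**. The answer comes from linear identities among tournament probabilities, which survive averaging over any reward distribution. There are four results.

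(1) **Detection.** Five is the least number of responses at which incompatibility is always visible in pooled data (Theorem 2).

(2) **Identification.** Five is also the least number that gives a reward-free identity, and the least that identifies $\nu$ generically (Theorem 3).

(3) **Estimation.** Nine responses give an explicit formula for $\nu$ whenever the rewards are distinct (Theorem 4).

(4) **Replication.** On a $k$-cycle, a reward-free identity exists exactly when every edge has at least $2^{k-1}$ labels (Proposition 5).

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 state the results, and the appendices contain the full proofs.

## 2 Related Work

**Ties and global scores.** The processed Davidson link appears in Szczecinski & Djebbi (2020). Its compatibility boundary and its identified set for a single prompt are due to Anonymous (2027). Equation (7) below restates that paper's triangle residual.

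**Tests from comparison data.** Counting cyclic triples goes back to Kendall & Babington Smith (1940), and Chatterjee & Bhattacharya (2026) treat inhomogeneous tournaments. Makur & Singh (2025) and Singh & Davidov (2026) test score models on one common set of items.

**Eliminating fixed effects.** Prompt-specific rewards are incidental parameters (Neyman & Scott, 1948). Removing them through moment identities is the functional differencing of Bonhomme (2012), carried to networks by Bonhomme & Dano (2023). The convexity argument in Lemma 1 is adapted from Chamberlain (2010). Graham (2017) and Dano et al. (2025) treat logistic networks. Davezies et al. (2023) use determinants and observed covariates in panels whose odds, or inverse odds, are finite sums of exponentials. The tie-broken odds have complex poles and lie outside that family. Closest in spirit, Chen & Wu (2026) eliminate fixed effects with five nodes in a logistic model of bilateral link formation, and show that five are needed for a class of covariate specifications.

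**What remains open.** These works do not say whether a tie strength can be learned from small, unreplicated tournaments without covariates. In that setting every argument of the link is latent, and the rewards within a prompt may be arbitrarily dependent.

## 3 Pooled Tournaments and Reward-Free Identities

### 3.1 From Davidson Ties to One Tournament per Prompt

A prompt has $n$ responses with rewards $r\in\mathbb R^n$. Put $a_i=e^{r_i/2}$. The Davidson weights for a win, loss and tie are $a_i^2$, $a_j^2$ and $2\nu a_ia_j$. After uniform tie-breaking, $i$ beats $j$, written $i\to j$, with probability

$$q_{ij}=\frac{u_{ij}}{u_{ij}+u_{ji}},\qquad u_{ij}=\nu+\frac{a_i}{a_j}.\tag{1}$$

Each pair is labeled once, independently given $r$. The result is a tournament $T$ with law $P_{\nu,r}$. The tie strength $\nu\ge0$ is shared across prompts, and $r$ has an arbitrary unknown law $\Pi$. With unlimited prompts one learns

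$$P_{\nu,\Pi}=\int P_{\nu,r}\,d\Pi(r).$$

A *BT mixture* is a law of the form $P_{0,\Pi'}$. Numbering the responses at random makes $\Pi$ exchangeable. The *identified set* is

$$\mathcal I(\nu,\Pi)=\{\mu\ge0: P_{\mu,\Pi'}=P_{\nu,\Pi}\text{ for some }\Pi'\}.$$

For $\nu=\cosh\tau$, Equation (1) equals $\frac12\{\sigma(z+\tau)+\sigma(z-\tau)\}$, where $\sigma$ is the logistic function and $z=(r_i-r_j)/2$. The results therefore also cover tie-broken Rao–Kupper (1967) comparisons, and BT comparisons with position bias and an unrecorded random presentation order.

### 3.2 When Rewards Can Be Eliminated

**Definition 1 (Reward-free identity).** An *identity at $\nu$* is a nonzero function $\phi$ of the observed outcome such that $\mathbb E_{\nu,r}\phi=0$ for every $r$.

Under BT, the indicator of a directed triangle minus that of its reverse is an identity. This is cycle closure in linear form.

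**Lemma 1.** *Let $\nu>0$. If there is no identity at $\nu$ and $\Pi$ has a density, then $\mathcal I(\nu,\Pi)$ contains an open interval around $\nu$. For exchangeable $\Pi$ with a density, it suffices that no identity is invariant under renumbering.*

*Proof sketch.* The observed law is interior to the convex hull of the $P_{\nu,r}$, so it stays in that hull when $\nu$ moves slightly (Appendix B).

## 4 The Five-Response Boundary

### 4.1 Exact Detection Boundary

Choose three responses and two further opponents. Suppose one of the three, $i$, beats both opponents, another, $j$, beats exactly one, and the third, $k$, beats neither. Score $+1$ if $i\to j\to k\to i$, and $-1$ if they form the reverse cycle. Score $0$ in every other case. Let $\Psi\in[-1,1]$ be the average score over all choices of a triple and two opponents.

**Theorem 2 (Detection boundary).** *Let $\nu\ge0$.*

*(a) If $n\le4$ and $\Pi$ is exchangeable, then $P_{\nu,\Pi}$ is a BT mixture.*

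*(b) If $n\ge5$, then*

$$\mathbb E_{\nu,r}\Psi=\nu(1-\nu)J_\nu(r),\tag{2}$$

*where $J_\nu(r)\ge0$, with equality exactly when $r$ takes at most two values. Hence $P_{\nu,\Pi}$ is a BT mixture if and only if $\nu\in\{0,1\}$ or almost every prompt has at most two reward levels.*

*Proof sketch.* The four-response laws lie in a tetrahedron whose vertices are limits of BT laws. With five responses, the two opponents contribute a determinant with the same dependence on the reward order as the triangle residual. The product contains a square, so different prompts cannot cancel (Appendix A).

Part (a) uses only that the link is symmetric and strictly increasing, with values in $(0,1)$. Part (b) gives a finite-sample test. For $N$ independent prompts, reject BT when the sample mean of $\Psi$ exceeds $\sqrt{2\log(2/\delta)/N}$ in absolute value. By Hoeffding's inequality this test has level $\delta$, and its power tends to one against every incompatible population.

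### 4.2 Exact Identification Boundary

Let $\operatorname{inv}(T)$ count the pairs $i<j$ with $j\to i$, and set $\epsilon(T)=(-1)^{\operatorname{inv}(T)}$. On five responses, distinguish four types of tournament. Types 1–3 have win counts $(3,2,2,2,1)$.

- **Type 1:** the one-win response beats the three-win response.
- **Type 2:** it does not, and the other three responses form a cycle.
- **Type 3:** it does not, and the other three are transitive.
- **Type 4:** every response has two wins.

Put $Q_k=(-1)^{k+1}\epsilon(T)\mathbf 1\{T\text{ has type }k\}$. For $n>5$, apply this to the first five responses.

**Theorem 3 (Identification boundary).** *Let $\nu\in(0,\infty)\setminus\{1\}$.*

*(a) For $n\le4$ there is no identity at $\nu$. Thus $\mathcal I(\nu,\Pi)$ contains an interval whenever $\Pi$ has a density.*

*(b) For $n\ge5$ and every $\Pi$,*

$$\boxed{(1-4\nu+\nu^2)\,\mathbb E\{3(1-\nu)Q_1+\nu Q_2-3Q_3\}=10(2-\nu)(1-\nu^2)\,\mathbb EQ_4.}\tag{3}$$

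*Moreover, $\mathcal I(\nu,\Pi)=\{\nu\}$ for a set of laws $\Pi$ that is open and dense in the weak topology.*

*(c) For $n=5$ the exceptional laws cannot be removed: $\mathcal I(\nu,\Pi)$ contains an interval whenever $\Pi$ is exchangeable and has a density.*

*Proof sketch.* For (a), move one group of rewards away from the rest and examine the leading terms. For (b), the sign $\epsilon$ makes each expectation antisymmetric in the rewards. Only two antisymmetric functions have low enough degree to appear, so the four means lie in a plane that depends on $\nu$ alone. A generic point of that plane lies in no other such plane. See Appendices B and C.

Laws with densities are weakly dense, so generic identification fails at four responses and holds at five.

## 5 Consequences for Estimation and Design

### 5.1 A Closed Form for Every Reward Distribution

Random numbering makes the signed means in Equation (3) vanish. Additional opponents prevent this cancellation, as they did in Theorem 2.

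Split nine responses into a group of six and three opponents, and number the opponents $1,2,3$. Suppose the tournament on the six has win counts $(3,3,3,2,2,2)$ and its two-win responses form a cycle. If its three-win responses are transitive, let $U_1$ be its sign $\epsilon$. If they form a cycle, let $U_2=-\epsilon/2$. Each $U_k$ is zero in all other cases.

For each of the six, let $S_i$ be the set of opponents it beats. Define

$$W=\sum_{(j,k)\in\{(2,1),(3,2),(1,3)\}}\det\big(\mathbf 1\{S_i=S\}\big)_{i,S},$$

where the columns are $S=\{1,2,3\},\{2,3\},\{1,3\},\{1,2\},\{j\},\{k\}$. Let $M_k$ be the average of $WU_k$ over all numberings of the nine responses.

**Theorem 4 (Closed-form recovery).** *Let $n=9$ and $\nu\in(0,\infty)\setminus\{1\}$. If the rewards are distinct with positive probability, then $\mathbb EM_2\ne0$ and*

$$\boxed{\nu+\frac1\nu=1+\frac{\mathbb EM_1}{\mathbb EM_2},\qquad \operatorname{sign}(1-\nu)=\operatorname{sign}\mathbb EM_2.}\tag{4}$$

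*In particular, $\mathcal I(\nu,\Pi)=\{\nu\}$. Substituting sample means from $N$ independent prompts gives $\hat\nu-\nu=O_P(N^{-1/2})$. The same rate holds for any deterministic sequence of reward vectors from a compact set on which the coordinates are distinct.*

*Proof sketch.* Antisymmetry forces the conditional means of $U_1$ and $U_2$ to be multiples of one function of the rewards. Multiplication by $W$ gives that function a constant sign (Appendix D).

The excluded values $0$ and $1$ cannot be separated, because $P_{1,r}=P_{0,r/2}$.

### 5.2 Replication on a Cycle

Now compare only the edges of a cycle of length $k\ge3$. Edge $e$ receives $m_e$ independent labels, and the outcome is the vector of win counts on the edges.

**Proposition 5 (Exact replication threshold).** *For $\nu\in(0,\infty)\setminus\{1\}$, an identity exists if and only if $m_e\ge2^{k-1}$ for every edge.*

*Proof sketch.* The link has two algebraic inverse branches, and a polynomial identity must hold on every combination of them (Appendix E).

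By Lemma 1, triangles with three labels per pair do not identify $\nu$ under any reward density, however many prompts are collected.

## 6 Conclusion

Repeated judgments are not needed to audit uniform tie-breaking. Five responses per prompt are necessary and sufficient for detection in every population, and for generic identification. Nine give the tie strength in closed form whenever rewards are distinct. The least number with that last identification property lies between six and nine, and its exact value is not determined here. The results assume a shared tie strength and conditionally independent labels. The estimator relies on rare patterns, and no claim is made about its efficiency at practical sample sizes.

## A Detection Proofs

### A.1 Alternants

Throughout, $Z>0$ denotes the product of $u_{ij}+u_{ji}$ over the pairs that the statistic in question inspects. For strictly decreasing integers $w_1>\dots>w_n$, write $[w]=\det(a_i^{w_j})$, and let $\Delta(a)=\prod_{i<j}(a_i-a_j)$. The ratio $[w]/\Delta$ is a Schur polynomial times a power of $\prod_i a_i$, so it is positive for positive $a$ (Macdonald, 1995, I.3 and I.5). A product of two alternants in the same variables is therefore $\Delta^2$ times a positive function.

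Let $\bar s(T)$ be the vector of win counts minus $(n-1)/2$, and let $d(T,T')$ count the pairs on which $T$ and $T'$ differ. Choosing the term $\nu$ on exactly those pairs gives

$$Z\,P_{\nu,r}(T)=\prod_{i\to j}u_{ij}=\sum_{T'}\nu^{d(T,T')}a^{\bar s(T)+\bar s(T')}.\tag{5}$$

Since $\prod_{i\to j}(a_i-a_j)=\epsilon(T)\Delta(a)$, renumbering multiplies $\epsilon$ by the sign of the permutation. For a family $\mathcal K$ closed under renumbering,

$$Z\,\mathbb E_{\nu,r}[\epsilon\mathbf 1_{\mathcal K}]=\sum_{T\in\mathcal K}\epsilon(T)\prod_{i\to j}u_{ij}\tag{6}$$

is thus antisymmetric. It is a combination of alternants, and the coefficient of $[w]$ equals that of $a^w$. This use of signed tournaments follows Gessel (1979) and the Hall–Littlewood symmetrization in Macdonald (1995, III.1).

On three responses, direct expansion gives

$$u_{12}u_{23}u_{31}-u_{21}u_{32}u_{13}=\nu(1-\nu)[1,0,-1].\tag{7}$$

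### A.2 Proof of Theorem 2(b)

Take the triple $1,2,3$ and opponents $4,5$. The score equals $\gamma\eta$. Here $\gamma$ is the indicator of $1\to2\to3\to1$ minus that of its reverse, and

$$\eta=\det\big(\mathbf 1\{i\text{ beats exactly }k\text{ opponents}\}\big)_{i=1,2,3;\ k=2,1,0}.$$

The two factors use disjoint pairs, as do the rows of $\eta$. Equation (7) gives $Z\,\mathbb E\gamma$, and $Z\,\mathbb E\eta=\det(f_k(a_i))$, where $f_k(m)$ is the weight of $k$ wins for a response with $a_i=m$.

Rescale so that $a_4a_5=1$. Put $g=\nu(a_4+a_5)$ and $h=2\nu^2+a_4/a_5+a_5/a_4$. The coefficients of $f_2,f_1,f_0$ on $m^2,\dots,m^{-2}$ are the rows of

$$\begin{pmatrix}1&g&\nu^2&0&0\\0&g&h&g&0\\0&0&\nu^2&g&1\end{pmatrix}.$$

Its maximal minors take the values $g\nu^2$, $g^2$, $g$, $g(h-\nu^2)$, $g^2(h-2\nu^2)$ and $h$. All are nonnegative, and $h>0$. By Cauchy–Binet, $\mathbb E\eta$ is $\Delta(a_1,a_2,a_3)$ times a positive function. So $\mathbb E[\gamma\eta]$ is $\nu(1-\nu)\Delta(a_1,a_2,a_3)^2$ times a positive function, and averaging proves Equation (2).

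Every BT mixture has $\mathbb E\Psi=0$, by the case $\nu=0$. This proves necessity of the stated condition. Conversely, $P_{\nu,r}$ is itself BT when $\nu\in\{0,1\}$. It is also BT when $r$ has at most two levels: give the levels scores that differ by their log-odds. ∎

### A.3 Proof of Theorem 2(a)

An exchangeable law is determined by the probabilities of the isomorphism classes. The class vectors of BT mixtures form a convex set $\mathcal B$, and each is attained by an exchangeable mixture. It suffices to show that the class vector of each $P_{\nu,r}$ lies in $\mathcal B$. We may assume that $r$ is nonincreasing and has at least three levels.

Let $Y_{ij}=\pm1$ be the label, with mean $K_{ij}=2q_{ij}-1$. In this proof only, write

$$(a,b,c,d,e,f)=(K_{12},K_{23},K_{34},K_{13},K_{24},K_{14}).$$

These numbers are nonnegative. Monotonicity gives $a,b\le d$ and $b,c\le e$, together with $d,e\le f<1$.

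For $n=3$, the probability of a cycle is $(1-ad-bd+ab)/4\in(0,1/4]$. BT models attain this whole range.

For $n=4$, there are three nontransitive classes. Let $p_+$ be the probability that one response beats a cyclic triple, $p_-$ that one loses to a cyclic triple, and $p_*$ that $T$ is strongly connected. In the coordinates $(p_+,p_-,p_*)$, the closure of $\mathcal B$ contains

$$(0,0,0),\quad(\tfrac14,0,0),\quad(0,\tfrac14,0),\quad(\tfrac18,\tfrac18,\tfrac38).$$

These come from widely separated scores, one score far above or far below three equal ones, and four equal scores. By convexity, $\mathcal B$ contains the interior of their tetrahedron:

$$p_*>0,\qquad p_++p_-<\tfrac14,\qquad 3p_\pm>p_*.\tag{8}$$

Define

$$\Sigma_2=\sum_i\sum_{\substack{j<k\\ j,k\ne i}}K_{ij}K_{ik},\qquad \Sigma_3=\sum_i\prod_{j\ne i}K_{ij},\qquad \Gamma=acde+bf(de-ac).$$

Some response wins all its comparisons with probability $(4+\Sigma_2+\Sigma_3)/8$. Some response loses them all with probability $(4+\Sigma_2-\Sigma_3)/8$. The variable $(Y_{12}Y_{34}-Y_{13}Y_{24}+Y_{14}Y_{23})^2$ equals $9$ on the classes $\pm$ and $1$ otherwise, and its mean is $3-2\Gamma$. Solving these relations gives

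$$8p_\pm=1-\Gamma\pm\Sigma_3,\qquad 8p_*=3-\Sigma_2+\Gamma.$$

Every tournament has positive probability, so $p_*>0$. Three reward levels force $de>0$, and either $ac>0$ or $b>0$. Hence $\Gamma>0$. To obtain Equation (8), it remains to prove $\Sigma_2>3|\Sigma_3|+4\Gamma$.

Divide all entries of $K$ by $f$. For the rescaled entries, $\Sigma_2-3\Sigma_3-4\Gamma$ equals

$$a+c+d+e-2ad+4ce-ae-cd-4acde+b(d+e-a-c+3ae-3cd-4de+4ac).$$

This is affine in each of $a\in[0,d]$ and $c\in[0,e]$. Its corner values are:

| $(a,c)$ | Value |
|---|---|
| $(0,0)$ | $(1-b)(d+e)+2b(d+e-2de)$ |
| $(d,0)$ | $(1-d)(2d+e+be)$ |
| $(0,e)$ | $d(1-e)(1+b)+2e(1-bd)+4e(e-bd)$ |
| $(d,e)$ | $2(1-d)(d+e)+4e^2(1-d^2)$ |

All four are nonnegative. Reflecting the rewards changes only the sign of $\Sigma_3$, so the rescaled entries satisfy $\Sigma_2\ge3|\Sigma_3|+4\Gamma$. The three quantities have degrees $2$, $3$ and $4$. Undoing the scaling gives

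$$0<3|\Sigma_3|+4\Gamma\le f\Sigma_2<\Sigma_2.\qquad∎$$

## B Failure of Identification

**Proof of Lemma 1.** Let $p=P_{\nu,\Pi}$, and work in the hyperplane of vectors with total mass one. Suppose $p$ is not interior to the convex hull of the $P_{\nu,r}$. Separation gives $\phi\ne0$ with $\phi\cdot p=0$ and $\mathbb E_{\nu,r}\phi\ge0$ for every $r$. This analytic function of $r$ vanishes $\Pi$-almost everywhere, hence everywhere. So $\phi$ is an identity, a contradiction.

Thus $p$ is interior to the hull of finitely many points $P_{\nu,r^1},\dots,P_{\nu,r^L}$. By continuity it lies in the hull of the $P_{\mu,r^l}$ for all $\mu$ near $\nu$. For exchangeable $\Pi$, apply the same argument to isomorphism classes and symmetrize the resulting mixture. ∎

**Reduction to strong tournaments.** Suppose there is no identity on fewer than $n$ responses, and let $\phi$ be an identity on $n$. Split the responses into nonempty sets $A,B$, and add $L\to\infty$ to the rewards in $A$. In the limit, $A$ wins every cross comparison, so

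$$\sum_{T_A,T_B}\phi(T_A\to T_B)\,P_{\nu,r_A}(T_A)\,P_{\nu,r_B}(T_B)=0.$$

By assumption, the products are linearly independent functions of $(r_A,r_B)$. Hence $\phi$ vanishes on every tournament that is not strongly connected.

**Proof of Theorem 3(a).** For $n=2$ there is no identity, because $q_{12}$ is nonconstant. For $n=3$, the reduction leaves the two cycles. Their probabilities agree at equal rewards and differ at distinct rewards by Equation (7), so they are linearly independent.

For $n=4$, take $|A|=|B|=2$ in the preceding limit. A response $l\in B$ beats $i\in A$ with probability $\nu e^{-L/2}a_l/a_i+O(e^{-L})$. A strong tournament has at least one such upset. If $l\to i$ is the only one, strong connectivity forces $i\to j$ and $k\to l$, where $A=\{i,j\}$ and $B=\{k,l\}$. Write $\phi_{il}$ for the value of $\phi$ on this tournament. After a common positive factor is removed, the terms of order $e^{-L/2}$ give

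$$\sum_{i\in A,\ l\in B}\phi_{il}(a_i+\nu a_j)(a_k+\nu a_l)=0.$$

The forms $x+\nu y$ and $y+\nu x$ are independent because $\nu\ne1$, so all four $\phi_{il}$ vanish. Every strong tournament on four responses arises in this way, with $A$ its pair of two-win responses. Thus $\phi=0$, and Lemma 1 applies. ∎

**Strong tournaments on five responses.** The possible win counts are $(2,2,2,2,2)$, $(3,2,2,2,1)$ and $(3,3,2,1,1)$.

In the second case, call the three-win response the top and the one-win response the bottom. If the bottom beats the top, their other comparisons are forced and the middle triple is cyclic. This is type 1. Otherwise one middle response beats the top and one loses to the bottom. If these coincide, the middle is cyclic (type 2). If they differ, the middle is transitive and its order is forced (type 3).

The third case has two classes. They are obtained from the transitive order $1,\dots,5$ by reversing the pair $15$ (type 5), or the pairs $13$ and $35$ (type 6). Types 1–6 contain $40,120,120,24,120,120$ numbered tournaments.

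**Proof of Theorem 3(c).** By the reduction, an invariant identity is supported on these types. Let its values be $\phi_1,\dots,\phi_6$.

Give responses $1,2$ one reward and the others a second reward, with cross odds $y$. Then $P_{\nu,r}(T)\propto y^{s_1+s_2}$, where $s_i$ counts the wins of $i$. The coefficients of $y^6$, $y^5$ and $y^4$ give, in turn,

$$\phi_5+\phi_6=0,\qquad \phi_1+3\phi_2+3\phi_3=0,\qquad \phi_4=0.$$

Return to general rewards and use Equation (5). The coefficient of $a^{(3,2,0,-2,-3)}$ is $\nu(1+\nu)^2(\phi_5+\nu\phi_6)$. Hence $\phi_5=\phi_6=0$.

The coefficient of $a_1^3a_5^{-3}$ is now

$$\nu(\phi_1+3\nu\phi_2)H_c+\nu^2\phi_3H_t.$$

Here $H_c$ and $H_t$ sum $\sum_{T'}\nu^{d(T,T')}a^{\bar s(T')}$ over the cyclic and the transitive tournaments $T$ on $\{2,3,4\}$. On the monomials $(a_2/a_4,\,1)$, the coefficients of $H_c$ are $(\nu+\nu^2,\,2+2\nu^3)$, and those of $H_c+H_t$ are $(1+\nu)^3(1,2)$. These vectors are independent, because $1+\nu^3-\nu-\nu^2=(1+\nu)(1-\nu)^2\ne0$.

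So $\phi_3=0$ and $\phi_1=-3\nu\phi_2=-3\phi_2$, which forces $\phi=0$. Lemma 1 completes the proof. ∎

## C The Five-Response Identity

Write $E_0=[2,1,0,-1,-2]$ and $E_1=[3,1,0,-1,-3]$.

**Lemma 6.** *For $Q=(Q_1,\dots,Q_4)^\top$,*

$$Z\,\mathbb E_{\nu,r}Q=\nu^2(1-\nu)E_1\,x(\nu)+\nu(1-\nu)^2E_0\,y(\nu),$$

*where*

$$x(\nu)=\begin{pmatrix}1\\3\nu\\1-\nu+\nu^2\\0\end{pmatrix},\qquad 
y(\nu)=\begin{pmatrix}1-\nu+2\nu^2-\nu^3-3\nu^4\\3-\nu-4\nu^2+7\nu^3+\nu^4\\1-\nu-4\nu^2-\nu^3+7\nu^4\\\nu^2(1-4\nu+\nu^2)\end{pmatrix}.$$

*Proof.* By Equation (5), any alternant $[w]$ that occurs satisfies

$$\sum_iw_i=0,\qquad w_1\le3,\qquad w_1+w_2\le4,\qquad w_5\ge-3,\qquad w_4+w_5\ge-4.$$

Only $E_0$ and $E_1$ qualify, and type 4 admits only $E_0$. Put $t=-\nu$. On a triple, $\sum t^{\operatorname{inv}}$ equals $t(1+t)$ over the two cycles and $(1+t)(1+t+t^2)$ over the transitive tournaments.

*The coefficient of $E_1$.* The monomial $a^{(3,1,0,-1,-3)}$ forces $T$ to have top $1$ and bottom $5$, and $T'$ to be the transitive order $1,\dots,5$. Its coefficient in Equation (6) is $\sum t^{\operatorname{inv}(T)}$ over such $T$. For types 1–3 these sums are

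$$t^2(1+t),\qquad 3t^3(1+t),\qquad t^2(1+t)(1+t+t^2).$$

This gives $x(\nu)$.

*Type 4.* Again $T'$ is the transitive order. Deleting response $1$ removes two inversions and gives a bijection onto the strong tournaments on four responses. Subtracting the other three classes from the total, the coefficient is

$$t^2\Big[(1+t)^6-(1+t+t^2+t^3)(1+t)\{1+t+t^2+2t\}\Big]=t^3(1+t)^2(1+4t+t^2).$$

This gives $y_4(\nu)$.

*The coefficient of $E_0$ for types 1–3.* Choose representatives with $2\to3\to4\to2$, in which $3$ and $4$ lose to $1$ and beat $5$. By homogeneity, we may record the dependence on $(a_1,a_5)$ by setting $a_1=z$ and $a_5=1$. The representative has weight

$$e\,g(a_2)f(a_3)f(a_4)\,u_{23}u_{34}u_{42},\qquad f(m)=(\nu+z/m)(\nu+m),$$

with the following data.

| Type | $g(m)$ | $e$ | $\epsilon$ | Automorphisms |
|---|---|---|---|---|
| 1 | $f(m)$ | $\nu+1/z$ | $+1$ | 3 |
| 2 | $(\nu+m/z)(\nu+1/m)$ | $\nu+z$ | $-1$ | 1 |
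| 3 | $(\nu+z/m)(\nu+1/m)$ | $\nu+1/z$ | $-1$ | 1 |

Equation (6) is the signed sum of this weight over all permutations, multiplied by $\epsilon$ and divided by the number of automorphisms.

Swapping $3$ and $4$ reverses the cycle and fixes the other factors. By Equation (7), the cycle factor may therefore be replaced by $\nu(1-\nu)(a_2/a_4+a_3/a_2+a_4/a_3)$. The signed sum over permutations of $2,3,4$ is then

$$\nu(1-\nu)\,e\,\frac{d}{d\tau}\Big|_{\tau=0}\det\big(mF(m),\ F(m),\ F(m)/m\big)_{m=a_2,a_3,a_4},\qquad F=f+\tau g.$$

For type 1 the derivative is three times the determinant, which cancels the automorphism factor.

Write $F=Am+B+Cm^{-1}+Dm^{-2}$. At $\tau=0$ we have $(A,B,C,D)=(\nu,\ \nu^2+z,\ \nu z,\ 0)$. The derivative of this vector is $(\nu/z,\ \nu^2+1/z,\ \nu,\ 0)$ for type 2 and $(0,\ \nu^2,\ \nu+\nu z,\ z)$ for type 3. On the exponents $2,\dots,-2$, the three functions in the determinant have coefficient matrix

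$$\begin{pmatrix}A&B&C&D&0\\0&A&B&C&D\\0&0&A&B&C\end{pmatrix}.$$

Consider the minor that omits the exponents $p>q$. Let $G$ be this minor for type 1, and its derivative for types 2 and 3. To produce $E_0$, responses $1$ and $5$ must carry the omitted exponents in either order. The contribution is therefore

$$(-1)^{p+q}\big([z^p]-[z^q]\big)(eG),$$

where $[z^p]$ extracts a coefficient. The table lists all contributions. Minors are written modulo $D^2$, and

$$\alpha=\nu^2+2\nu^3+2\nu^4+\nu^5,\qquad \kappa=-2\nu-\nu^2+\nu^3-2\nu^4-2\nu^5.$$

| $(p,q)$ | Minor | Type 1 | Type 2 | Type 3 |
|---|---|---|---|---|
| $(-1,-2)$ | $A^3$ | $-\nu^3$ | $-3\nu^4$ | $0$ |
| $(0,-2)$ | $A^2B$ | $\nu^2+\nu^5$ | $\alpha$ | $\nu^5$ |
| $(0,-1)$ | $A^2C$ | $-\nu^3$ | $-3\nu^4$ | $-\nu^4$ |
| $(1,-2)$ | $AB^2-A^2C$ | $-\nu-\nu^4$ | $\kappa$ | $-\nu^4$ |
| $(1,-1)$ | $ABC-A^2D$ | $\nu^2+\nu^5$ | $\alpha$ | $\nu^2-\nu^4+2\nu^5$ |
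| $(1,0)$ | $AC^2-ABD$ | $-\nu^3$ | $-3\nu^4$ | $\nu-\nu^3-\nu^4$ |
| $(2,-2)$ | $B^3-2ABC+A^2D$ | $1+\nu^3$ | $3-4\nu^2+3\nu^3+4\nu^4$ | $\nu^3$ |
| $(2,-1)$ | $B^2C-AC^2-ABD$ | $-\nu-\nu^4$ | $\kappa$ | $-\nu-2\nu^4+\nu^5$ |
| $(2,0)$ | $BC^2-(B^2+AC)D$ | $\nu^2+\nu^5$ | $\alpha$ | $-1+2\nu^2-\nu^3-\nu^4+3\nu^5$ |
| $(2,1)$ | $C^3-2BCD$ | $-\nu^3$ | $-3\nu^4$ | $2\nu-2\nu^3-\nu^4$ |

The three columns sum to

$$\begin{aligned}
1-2\nu+3\nu^2-3\nu^3-2\nu^4+3\nu^5&=(1-\nu)y_1,\\
3-4\nu-3\nu^2+11\nu^3-6\nu^4-\nu^5&=(1-\nu)y_2,\\
-1+2\nu+3\nu^2-3\nu^3-8\nu^4+7\nu^5&=-(1-\nu)y_3.
\end{aligned}$$

Multiplying the sum for type $k$ by $(-1)^{k+1}\epsilon\,\nu(1-\nu)$ proves the lemma. ∎

**Proof of Theorem 3(b).** The functional $v\mapsto3(1-\nu)v_1+\nu v_2-3v_3$ vanishes at $x(\nu)$ and equals $10\nu^2(2-\nu)(1-\nu^2)$ at $y(\nu)$. This proves Equation (3).

For identification, let $L_\mu=\operatorname{span}\{x(\mu),y(\mu)\}$. Every population with tie strength $\mu$ has $\mathbb EQ\in L_\mu$. We claim that:

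- $L_\nu$ is a plane;
- $L_\mu\ne L_\nu$ for every $\mu\ne\nu$;
- the polynomial $\mathcal D(\mu)=\det(x(\nu),y(\nu),x(\mu),y(\mu))$ is nonzero.

Note first that $L_0=\{v:v_1=v_3,\ v_4=0\}$ does not contain $x(\nu)$.

*Case $y_4(\nu)\ne0$.* Then $L_\nu$ is a plane that meets $\{v_4=0\}$ in the line through $x(\nu)$. If $L_\mu=L_\nu$, then $x(\mu)$ lies on this line, so $\mu=\nu$. Also $L_0\cap L_\nu=\{0\}$, so $\mathcal D(0)\ne0$.

*Case $\nu=2\pm\sqrt3$.* Here $x_2=x_3$, while $y_3-y_2=216\nu-60\ne0$. So $L_\nu$ is a plane inside $\{v_4=0\}$. If $L_\mu=L_\nu$ with $\mu\ne\nu$, then $y_4(\mu)=0$, so $\mu\in\{0,1/\nu\}$. The value $0$ was excluded above. For $\mu=1/\nu$, the plane would be spanned by $x(\nu)$ and $x(1/\nu)$. Both satisfy $v_2=v_3$, whereas $y(\nu)$ does not. Finally, the vectors $x(\mu)$ span $\{v_4=0\}$. For all but finitely many $\mu$, therefore, $x(\mu)\notin L_\nu$ and $y_4(\mu)\ne0$, which gives $\mathcal D(\mu)\ne0$.

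By the claim, the intersections $L_\nu\cap L_\mu$ with $\mu\ne\nu$ lie in a finite, nonempty union of lines through the origin. Call $\Pi$ *good* if $\mathbb EQ$ avoids these lines. Every good law identifies $\nu$.

The map $\Pi\mapsto\mathbb EQ$ is affine and weakly continuous, so the good set is open. The ratio $E_1/E_0$ is continuous and nonconstant on strictly ordered rewards, so some point mass is good. The segment from any law to that point mass meets the preimage of each excluded line at most once. Hence the good set is dense. ∎

## D Proof of Theorem 4

**The six responses.** For win counts $(3,3,3,2,2,2)$, the exponents in Equation (5) are integers in $[-3,3]$ with sum zero. Six distinct such integers must omit $0$. So the only alternant is $E=[3,2,1,-1,-2,-3]$.

The first three exponents sum to $6=\frac32+\frac92$, the largest possible value. This forces $1,2,3$ to be the three-win responses of $T$, and then $T'$ is the transitive order. The coefficient of $E$ is again $\sum t^{\operatorname{inv}(T)}$, with $t=-\nu$.

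Record the wins of $4,5,6$ over $1,2,3$ in a $3\times3$ zero-one matrix, with rows indexed by $1,2,3$. The lower triple is cyclic, so every column has sum one. Each row sum equals that response's number of wins within the upper triple. There are three such matrices for each transitive upper triple and six for each cyclic one. Each has three inversions. The two coefficients are therefore

$$3t^4(1+t)^2(1+t+t^2)\qquad\text{and}\qquad 6t^5(1+t)^2.$$

It follows that

$$Z\,\mathbb E_{\nu,r}(U_1,U_2)=3\nu^4(1-\nu)^2E\cdot(1-\nu+\nu^2,\ \nu).\tag{9}$$

**The three opponents.** Let $b_1,b_2,b_3$ be their values of $e^{r/2}$, with elementary symmetric functions $e_1$, $e_2$ and $\beta=b_1b_2b_3$. A response with $a_i=m$ beats exactly the set $S$ with weight

$$f_S(m)=\prod_{j\in S}(\nu+m/b_j)\prod_{j\notin S}(\nu+b_j/m).$$

For nonempty $S$, the exponents lie between $3$ and $-2$. The rows of each determinant in $W$ are independent. So $Z$ times its mean equals $[3,2,1,0,-1,-2]$ times the determinant of the coefficients of its six functions $f_S$.

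Only $f_{\{1,2,3\}}$ contains $m^3$, with coefficient $1/\beta$. Let $R_j$ be the function for $S=\{1,2,3\}\setminus\{j\}$. Its coefficients on $m^2,m,1,m^{-1},m^{-2}$ are

$$\frac{b_j}{\beta}\Big(\nu,\quad \nu^2e_1+(1-\nu^2)b_j,\quad \nu\{\nu^2e_2+(1-\nu^2)b_j(e_1-b_j)\},\quad \nu^2\beta,\quad 0\Big).$$

Subtract $\nu\beta$ times the $m^2$ column from the $m^{-1}$ column. This clears the last two entries of every $R_j$ and leaves the singleton rows unchanged. The remaining $5\times5$ determinant is now block triangular. Its first block has determinant $\nu^2(1-\nu^2)^2\beta^{-2}\Delta(b)$.

The last two entries of $f_{\{j\}}$ are

$$\big(\nu^2(e_1-b_j)+\beta/b_j^2,\quad \nu\beta/b_j\big).$$

The sum of their $2\times2$ determinants over $(2,1),(3,2),(1,3)$ is

$$-\det\big(1,\ \nu^2(e_1-b_j)+\beta/b_j^2,\ \nu\beta/b_j\big)_{j=1,2,3}=\nu(1-\nu^2)\Delta(b).$$

Consequently,

$$Z\,\mathbb E_{\nu,r}W=\nu^3(1-\nu^2)^3\beta^{-3}\Delta(b)^2\,[3,2,1,0,-1,-2].\tag{10}$$

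**Recovery.** The statistics $W$ and $U_k$ use disjoint pairs, so Equations (9) and (10) multiply. The product of their two alternants is nonnegative, and it is positive at distinct rewards. Averaging over numberings gives, for every $\nu\ge0$,

$$\mathbb E_{\nu,r}(M_1,M_2)=\nu^7(1-\nu)^5H_\nu(r)\,(1-\nu+\nu^2,\ \nu).$$

Here $H_\nu$ is continuous and nonnegative, and it is positive at distinct rewards. Integration proves Equation (4).

Any $(\mu,\Pi')$ with the same tournament law also has $\mathbb EM_2\ne0$. It therefore satisfies Equation (4) with $\mu$ in place of $\nu$, which forces $\mu=\nu$.

The statistics $M_k$ are bounded, so their sample means differ from their expectations by $O_P(N^{-1/2})$. In both sampling regimes, the expected sample mean of $M_2$ stays away from zero and Equation (4) holds for the expected sample means. Since $\nu+1/\nu>2$, the solution of Equation (4) is smooth near these values. The rate follows. ∎

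## E Proof of Proposition 5

Orient the cycle, and let $x_e=a_i/a_j$ on the edge $e=(i,j)$. The only constraint on these positive numbers is $\prod_ex_e=1$. The edge odds are $y_e=\rho(x_e)$, where

$$\rho(x)=\frac{x(x+\nu)}{1+\nu x}.$$

By the binomial formula, identities correspond exactly to nonzero polynomials $F(y)$ that vanish on all such odds and have degree at most $m_e$ in each $y_e$.

**Sufficiency.** Let $F=\prod(1-\xi_1\cdots\xi_k)$. The product runs over all $2^k$ choices of roots $\xi_e$ of

$$\xi^2+\nu(1-y_e)\xi-y_e=0.$$

For each $e$, this product is symmetric in the two roots and has degree at most $2^{k-1}$ in each. The sum and product of the roots are affine in $y_e$, so $F$ is a polynomial of degree at most $2^{k-1}$ in $y_e$. It vanishes on the model, because $x_e$ is one of the roots. It is nonzero, because $F(0)=1-(-\nu)^k\ne0$.

**Necessity.** The involution $\iota(x)=-(x+\nu)/(1+\nu x)$ exchanges the two preimages under $\rho$. Treat $x_1,\dots,x_{k-1}$ as indeterminates. For $S\subseteq\{1,\dots,k-1\}$, put

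$$X_S=\prod_{e\in S}\iota(x_e)\prod_{e\notin S,\ e<k}x_e.$$

Since $\rho(1/x)=1/\rho(x)$, an identity gives the equation of rational functions

$$F\big(\rho(x_1),\dots,\rho(x_{k-1}),\,1/\rho(X_\varnothing)\big)=0.$$

Substitute $\iota(x_e)$ for $x_e$ when $e\in S$. Every $1/\rho(X_S)$ is then a root of $F(\rho(x_1),\dots,\rho(x_{k-1}),\,\cdot\,)$. This polynomial is nonzero, because the $\rho(x_e)$ are algebraically independent.

These roots are distinct. Suppose $e\in S\setminus S'$ and the two roots coincide. Then $X_S$ equals $X_{S'}$ or $\iota(X_{S'})$. The function $X_S$ has a pole along $x_e=-1/\nu$. On that hyperplane $X_{S'}$ is generically finite, and it is nonconstant because $k\ge3$. So neither $X_{S'}$ nor $\iota(X_{S'})$ has that pole, a contradiction.

Hence $m_k\ge2^{k-1}$, and the same argument applies to every edge. ∎
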